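# Optimality Conditions for Control in the Matrix Coefficients of a Degenerate Monotone Dirichlet Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for the equation $-\operatorname{div}(\mathcal U[(\nabla y)^{p-2}]\nabla y)+|y|^{p-2}y=f$, $p>2$, in which the matrix $\mathcal U$ is the control. Kogut, Kupenko and Leugering obtained first order conditions under two hypotheses, one on all admissible states and one on a family of quasi-adjoint states. We show that both can be deleted if the domain is connected and $f\neq0$ has one sign, the adjoint state being a limit of finite energy solutions. For arbitrary $f$ and $p\le4$, the optimality system holds as soon as the adjoint equation has a finite energy solution. This is false for every $p>4$, where a slightly stronger condition suffices. If the divergence constraint on $\mathcal U$ is absent or inactive in $L^{p/(p-1)}$, a pointwise minimum principle holds for all $p>2$ and all $f$, provided the target vanishes almost everywhere on the zero set of the optimal state.

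**Keywords.** Control in coefficients, degenerate adjoint equation, minimum principle, Picone inequality

**Mathematics Subject Classification (2020).** 49K20, 35J70, 35B30.

## 1. Introduction

This article is concerned with first order necessary conditions for a nonlinear Dirichlet problem controlled through its leading coefficients. Let $\Omega\subset\mathbb R^N$ be bounded and open, $p>2$, $q=p/(p-1)$, $f\in W^{-1,q}(\Omega)$ and $y_d\in L^p(\Omega)$. The problem reads
$$\text{Minimize}\quad I(\mathcal U,y)=\int_\Omega|y-y_d|^p\,dx \tag{1}$$
subject to
$$\mathcal U\in U_{ad},\qquad y\in W_0^{1,p}(\Omega), \tag{2}$$
$$-\operatorname{div}\big(\mathcal U[(\nabla y)^{p-2}]\nabla y\big)+|y|^{p-2}y=f\quad\text{in }\Omega. \tag{3}$$
Here $[\eta^{p-2}]=\operatorname{diag}(|\eta_1|^{p-2},\dots,|\eta_N|^{p-2})$, and $U_{ad}$ is the class of solenoidal controls recalled in Section 3. For an optimal pair $(\mathcal U_0,y_0)$ put $g=p|y_0-y_d|^{p-2}(y_0-y_d)$. The expected optimality system is
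$$\int_\Omega\big((\mathcal U-\mathcal U_0)[(\nabla y_0)^{p-2}]\nabla y_0,\nabla\psi\big)_{\mathbb R^N}dx\ge0\qquad\forall\,\mathcal U\in U_{ad}, \tag{4}$$
$$(p-1)\int_\Omega\Big(\big([(\nabla y_0)^{p-2}]\mathcal U_0\nabla\psi,\nabla v\big)_{\mathbb R^N}+|y_0|^{p-2}\psi v\Big)dx=-\int_\Omega gv\,dx, \tag{5}$$
where $v$ runs over test functions. The difficulty is that (5) degenerates wherever $y_0$ or one of its partial derivatives vanishes.

Control in coefficients is a classical subject; see Murat [11] for non-existence phenomena and Casas [3] for optimality conditions with a linear state equation. For quasilinear equations with distributed controls, Casas and Fernández [4] linearized the equation in weighted spaces determined by the state. Control in the coefficient of the $p$-Laplacian was studied by Kupenko and Manzo [10] and, through regularization, by Casas, Kogut and Leugering [5].

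Related linearizations occur in inverse problems. Hannukainen, Hyvönen and Mustonen [7] prove differentiability with respect to a Hölder continuous coefficient when the equation is regularized or the solution has no critical points. For measurable coefficients and $p>2$ they obtain Hölder dependence. Qiu, Xu, Zhao and Zhou [12] linearize across critical points with respect to boundary data, for smooth coefficients.

Problem (1)–(3) is that of Kogut, Kupenko and Leugering [8]. Their main result, [8, Theorem 5.6], rests on two hypotheses. Hypothesis (H1) asks that every admissible state $y$ be a "regular point", which is the case if $y$, $y-y_d$ and all $\partial y/\partial x_i$ are nonzero almost everywhere. The $\mathcal H$-property asks that the solutions of a family of perturbed adjoint equations exist and be bounded in $W_0^{1,p}(\Omega)$. It is left unverified there for $p>2$. The sequel [9] treats diagonal matrices by convergence in variable spaces and does not assume the $\mathcal H$-property.

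In Sections 2 and 3 we observe that all admissible matrices are in fact diagonal, and we define the adjoint state. Section 4 contains estimates for difference quotients of the state. In particular, for $f\ge0$ the state is Lipschitz continuous in $L^p$ with respect to measurable coefficients.

In Section 5 we prove the following, using neither (H1) nor the $\mathcal H$-property.

* If $\Omega$ is connected and $f\ne0$ has one sign, then (4), (5) hold for all $p>2$ and all $y_d\in L^p(\Omega)$, with no assumption on the optimal pair. The adjoint state may have infinite energy (Theorem 5.1(a)).
* For arbitrary $f$ and $p\le4$, the system has a finite energy solution if and only if (5) alone has one. For $p>4$ it suffices that (5) have such a solution with $|g|$ in place of $g$ (Theorem 5.1(b), (c)). The exponent $4$ is sharp (Proposition 5.4).
* If the divergence constraints are absent or inactive in $L^q$, and $y_d=0$ a.e. on $\{y_0=0\}$, then the integrand of (4) is nonnegative almost everywhere, for all $p>2$ and all $f$ (Theorem 5.3).

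Theorem 5.1 also gives two explicit sufficient conditions for sign-changing $f$. Example 5.5 shows that the $\mathcal H$-property can fail for every $p>2$.

## 2. Notation and preliminaries

Throughout, $p>2$. For $p=2$ the state equation is linear and (4), (5) are classical. We write $V=W_0^{1,p}(\Omega)$, $D_0v=v$, $D_iv=\partial v/\partial x_i$ and $\|v\|_V^p=\sum_{i=0}^N\|D_iv\|_p^p$, where $\|\cdot\|_s$ is the norm of $L^s(\Omega)$. Integrals without a domain are taken over $\Omega$, and $|S|$ is the measure of $S$. The inequality $f\ge0$ means that $\langle f,v\rangle\ge0$ for all $0\le v\in V$.

Put $F(t)=|t|^{p-2}t$ and $\omega(s,t)=\int_0^1F'(t+\lambda(s-t))\,d\lambda$. Then $F(s)-F(t)=\omega(s,t)(s-t)$ and
$$\tfrac12\big(|s|^{p-2}+|t|^{p-2}\big)\le\omega(s,t)\le(p-1)\big(|s|^{p-2}+|t|^{p-2}\big). \tag{6}$$
For $s\ne t$ the lower bound is equivalent to $(|s|^{p-2}-|t|^{p-2})(s^2-t^2)\ge0$.

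Let $0<\alpha\le\beta$. As in [8], $M_p^{\alpha,\beta}(\Omega)$ is the set of measurable symmetric matrices $\mathcal U=[a_{ij}]$ such that, almost everywhere and for all $\zeta,\eta\in\mathbb R^N$,
$$|a_{ij}|\le\beta,\qquad\big(\mathcal U([\zeta^{p-2}]\zeta-[\eta^{p-2}]\eta),\zeta-\eta\big)\ge0,\qquad\big(\mathcal U[\zeta^{p-2}]\zeta,\zeta\big)\ge\alpha\sum_i|\zeta_i|^p .$$

**Lemma 2.1.** *The set $M_p^{\alpha,\beta}(\Omega)$ consists exactly of the matrices $\operatorname{diag}(a_1,\dots,a_N)$ with $\alpha\le a_i\le\beta$.*

*Proof.* Such matrices clearly belong to the set. Conversely, let $i\neq j$ and take $\eta=\mathbf e_j$, $\zeta=\mathbf e_j+t(\mathbf e_i+s\mathbf e_j)$ in the monotonicity condition. Divide by $t^2$ and let $t\to0$. Since $F(t)=o(t)$, we get $s(a_{ij}+sa_{jj})\ge0$ for all $s\in\mathbb R$. Hence $a_{ij}=0$. Coercivity with $\zeta=\mathbf e_i$ gives $a_{ii}\ge\alpha$. □

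We identify $\mathcal U$ with $a=(a_1,\dots,a_N)$ and set $a_0=1$. Then (3) becomes
$$\sum_{i=0}^N\int a_iF(D_iy)D_iv=\langle f,v\rangle\qquad\forall\,v\in V. \tag{7}$$
We consider (7) for all $a$ with $\alpha/2\le a_i\le2\beta$, $i\ge1$, and use three standard facts.

**(P1)** There is a unique solution $y(a)=y(a,f)$, bounded in $V$ uniformly in $a$. Subtracting two equations and using (6) gives
$$\|y(\tilde a,\tilde f)-y(a,f)\|_V^{p-1}\le C\Big(\|\tilde f-f\|_{V^*}+\sum_i\|(\tilde a_i-a_i)F(D_iy(a,f))\|_q\Big).$$

**(P2)** The weak comparison principle holds. In particular, $y(a)\ge0$ if $f\ge0$, and $|y(a)|^{p-1}\le\|f\|_\infty$ if $f$ is bounded.

**(P3)** If $\Omega$ is connected and $0\ne f\ge0$, then $y(a)$ is bounded below by a positive constant on each compact subset of $\Omega$. This follows from the weak Harnack inequality [13, Theorem 1.2], applied to the bounded supersolution $\min\{y(a),1\}$.

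## 3. Setting of the optimal control problem

Let $0\le\xi_1\le\xi_2$ belong to $L^\infty(\Omega)$, and let $Q_1,\dots,Q_N$ be compact convex subsets of $W^{-1,q}(\Omega)$. In view of Lemma 2.1, the admissible set of [8] is
$$U_{ad}=\big\{\mathcal U\in M_p^{\alpha,\beta}(\Omega):\ \xi_1\le a_{ij}\le\xi_2,\ \ D_ia_i\in Q_i\ \text{ for }1\le i,j\le N\big\}.$$
It is convex. For the existence of optimal pairs see [8, Theorem 3.4].

Fix an optimal pair $(\mathcal U_0,y_0)$ with $\mathcal U_0=\operatorname{diag}\bar a$. Put $J(a)=\int|y(a)-y_d|^p$ and $e=y_0-y_d$, so that $g=pF(e)\in L^q(\Omega)$. For $0\le i\le N$ let
$$\Omega_i=\{D_iy_0\ne0\},\qquad w_i=(p-1)\bar a_i|D_iy_0|^{p-2},\qquad E(u,v)=\sum_{i=0}^N\int w_iD_iu\,D_iv .$$
Up to null sets, $\Omega_i\subset\Omega_0$. Equation (5) reads $E(\psi,v)=-\int gv$.

Let $H$ be the closure of $\{(D_0v,\dots,D_Nv):v\in V\}$ in $\prod_iL^2(\Omega_i,w_i\,dx)$, with scalar product $E$. The components of $\psi\in H$ are written $\psi=D_0\psi,D_1\psi,\dots,D_N\psi$. As usual for very degenerate weights (cf. [14]), the gradient is part of the datum. The component $D_i\psi$ is defined on $\Omega_i$, and its products with $w_i$ and $F(D_iy_0)$ are set to zero elsewhere. By the Cauchy–Schwarz inequality,
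$$\sum_{i=0}^N\int|D_iy_0|^{p-1}|D_iv|\le C\|v\|_H\qquad\forall\,v\in H. \tag{8}$$

**Definition 3.1.** A function $h\in L^q(\Omega)$ has *finite energy* if $|\int hv|\le C\|v\|_H$ for all $v\in V$. Equivalently, there is a unique $\psi_h\in H$ with $E(\psi_h,v)=-\int hv$ for all $v\in V$.

For other right-hand sides we use solutions obtained by approximation, in the spirit of Boccardo and Gallouët [2].

**Lemma 3.2.** *If $h$ has finite energy, then*
$$\int w_0|\psi_h|\le\|h\|_1,\qquad\sum_{i=1}^N\int\frac{w_i|D_i\psi_h|^2}{(1+|\psi_h|)^2}\le\|h\|_1 .$$

*Proof.* Choose $v_j\in V$ converging to $\psi_h$ in $H$ and a.e. on $\Omega_0$. Test the equation for $\psi_h$ with $\Phi(v_j)$, where $\Phi(t)=t/(\varepsilon+|t|)$. Since $|\Phi|\le1$, the limit $j\to\infty$ gives
$$\int w_0\psi_h\Phi(\psi_h)+\sum_{i\ge1}\int w_i\Phi'(\psi_h)|D_i\psi_h|^2\le\|h\|_1 .$$
Let $\varepsilon\to0$ for the first estimate, and take $\varepsilon=1$ for the second. □

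Suppose that functions $h_n$ of finite energy converge to $g$ in $L^1(\Omega)$. Apply Lemma 3.2 to their differences. It shows that $\psi_{h_n}$ converges in $L^1(w_0\,dx)$, that $D_i\psi_{h_n}$ converges in measure on $\Omega_i$, and that the limits do not depend on the sequence.

**Definition 3.3.** If such a sequence exists, the limit $(\psi,D_1\psi,\dots,D_N\psi)$ is called the *adjoint state*. We then put $m_i=F(D_iy_0)D_i\psi$ for $1\le i\le N$.

The integrand of (4) is $\sum_i(a_i-\bar a_i)m_i$. If $g$ has finite energy, the adjoint state is $\psi_g$. The adjoint state also exists whenever $y_d=0$ a.e. on $\{y_0=0\}$. Indeed, in that case the functions
$$g_n=g\,\chi_{\{|g|\le n,\ |y_0|\ge1/n\}} \tag{9}$$
converge to $g$ in $L^q(\Omega)$, and $\int|g_n||v|\le C_n\|v\|_H$.

## 4. Auxiliary results

Let $0<\theta\le\alpha/4$, and let $b=(b_1,\dots,b_N)$ be measurable with $|b_i|\le1$. Set $b_0=0$ and
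$$y=y(\bar a+\theta b),\qquad u=u_{\theta,b}=\frac{y-y_0}\theta,\qquad\tilde w_i=(\bar a_i+\theta b_i)\,\omega(D_iy,D_iy_0).$$
The constants $c,C>0$ below do not depend on $\theta$ or $b$. Subtracting the two state equations gives
$$\tilde E(u,v):=\sum_{i=0}^N\int\tilde w_iD_iu\,D_iv=-\ell_b(v),\qquad\ell_b(v):=\sum_{i=1}^N\int b_iF(D_iy_0)D_iv, \tag{10}$$
for all $v\in V$. By (6),
$$c\,(|D_iy_0|+\theta|D_iu|)^{p-2}\le\tilde w_i\le C(|D_iy_0|+\theta|D_iu|)^{p-2}. \tag{11}$$
The first lemma adapts the weighted linearization used in [4] and [12].

**Lemma 4.1.** *We have*
$$\|u\|_H^2+\tilde E(u,u)\le C,\qquad\|y-y_0\|_V^p\le C\theta^2. \tag{12}$$
*For every $\zeta\in H$,*
$$\sup_b|E(u,\zeta)+\ell_b(\zeta)|\to0\quad\text{as }\theta\to0. \tag{13}$$
*For fixed $b$, moreover, $\|y-y_0\|_V^p=o(\theta^2)$.*

*Proof.* By (8), (10) and (11),
$$c\big(\|u\|_H^2+\theta^{p-2}\|u\|_V^p\big)\le\tilde E(u,u)\le C\|u\|_H .$$
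This proves (12). Continuity of Nemytskii operators now gives $\tilde w_i\to w_i$ in $L^{p/(p-2)}(\Omega)$, uniformly in $b$. For $\zeta\in V$,
$$|E(u,\zeta)+\ell_b(\zeta)|\le\sum_i\Big(\int(\tilde w_i+w_i)|D_iu|^2\Big)^{1/2}\Big(\int|\tilde w_i-w_i||D_i\zeta|^2\Big)^{1/2}\to0$$
uniformly in $b$. The functionals $E(u,\cdot)+\ell_b$ are uniformly bounded on $H$, so (13) follows by density.

Now fix $b$, and let $z\in H$ satisfy $E(z,\cdot)=-\ell_b$. For $v\in V$, (10) and (13) give
$$\tilde E(u-v,u-v)=E(z,u)-2E(z,v)+\tilde E(v,v)\to\|z-v\|_H^2 .$$
By (11),
$$\theta^{p-2}|D_iu|^p\le C\tilde w_i|D_i(u-v)|^2+2|D_i(y-y_0)|^{p-2}|D_iv|^2 .$$
Hence $\limsup_{\theta\to0}\theta^{-2}\|y-y_0\|_V^p\le C\|z-v\|_H^2$. The right-hand side can be made arbitrarily small. □

Define the remainder $R$ by
$$J(\bar a+\theta b)-J(\bar a)=\theta\int gu+R. \tag{14}$$
For real $d$ we have $|e+d|^p-|e|^p-pF(e)d=pd^2\int_0^1\lambda\,\omega(e+\lambda d,e)\,d\lambda$. Thus (6) yields
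$$c\int|e|^{p-2}|y-y_0|^2\le R\le C\int\big(|e|^{p-2}|y-y_0|^2+|y-y_0|^p\big). \tag{15}$$

**Lemma 4.2.** *If $p\le4$, or if $\sup_{\theta,b}\int|g||u|<\infty$, then $R=o(\theta)$ for every $b$.*

*Proof.* By (15), Hölder's inequality and Lemma 4.1, $R\le C\|y-y_0\|_p^2=o(\theta^{4/p})$. This settles the case $p\le4$. In the other case use
$$|e|^{p-2}d^2\le\varepsilon|e|^{p-1}|d|+\varepsilon^{2-p}|d|^p .$$
Together with (12), it gives $R\le C\varepsilon\theta+C_\varepsilon\theta^2$ for every $\varepsilon>0$. □

Estimate (12) gives little control of $u$ where $y_0$ is small. For $f\ge0$ the next result supplies that control. Its test functions are high-power variants of those of Díaz and Saá [6] and of Picone's inequality [1]. The power is inversely proportional to the size of the perturbation.

**Proposition 4.3.** *Let $f\ge0$ and $\delta:=\max_i\|\log(\tilde a_i/a_i)\|_\infty\le\frac12$. Then*
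$$\|(y(\tilde a)-y(a))_+\|_p\le2p\,\delta\,\big(4(p-1)\langle f,y(a)\rangle\big)^{1/p}. \tag{16}$$
*Consequently $\sup_{\theta,b}\|u_{\theta,b}\|_p<\infty$.*

*Proof.* Nonnegative bounded functions are dense in the positive cone of $V^*$. This follows from the Hahn–Banach theorem and reflexivity, since any $v\in V$ with $\int hv\ge0$ for all bounded $h\ge0$ is nonnegative. By (P1) we may therefore assume that $f$ is bounded. Then $y=y(a)$ and $z=y(\tilde a)$ are bounded and nonnegative.

Assume $\delta>0$, and put
$$k=\frac1{2\delta}\ge1,\qquad\gamma=\exp(-\delta),\qquad Y=y+\varepsilon,\qquad r=\frac zY .$$
Test the equation for $z$ with $v_1=zr^k\in V$ and the equation for $y$ with $\gamma v_2$, where $v_2=Yr^{k+p}\in V$. Then subtract.

Fix $i\ge1$ and write $s=D_iz$, $t=rD_iy$, $\lambda=\tilde a_i/(\gamma a_i)$. We have $1\le\lambda\le\exp(1/k)\le1+2/k$, and
$$D_iv_1=r^k\big((k+1)s-kt\big),\qquad D_iv_2=r^{k+p-1}\big((k+p)s-(k+p-1)t\big).$$
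Therefore $\tilde a_iF(D_iz)D_iv_1-\gamma a_iF(D_iy)D_iv_2$ equals $\gamma a_ir^k$ times
$$\big[|s|^p-pF(t)s+(p-1)|t|^p\big]+k\,\omega(s,t)(s-t)^2+(\lambda-1)|s|^{p-2}\big(s^2+ks(s-t)\big).$$
The first term is nonnegative by Young's inequality. The second is at least $\frac k2|s|^{p-2}(s-t)^2$ by (6). The third is at least $-\frac2k\cdot\frac{k^2}4|s|^{p-2}(s-t)^2$. So the sum is nonnegative, and the gradient terms can be dropped.

Since $z^{p-1}v_1=Y^pr^{k+p}\ge y^{p-1}v_2$, we are left with
$$(1-\gamma)\int Y^pr^{k+p}\le\int fYr^{k+1}(1-\gamma r^{p-1}).$$
The last integrand is positive only where $\varrho=\gamma^{1/(p-1)}r<1$. There,
$$r^{k+1}(1-\gamma r^{p-1})\le\exp(1)\,(p-1)\,\varrho^{k+1}(1-\varrho)\le\frac{p-1}k .$$
As $1-\gamma\ge1/(4k)$, we conclude that $\int Y^pr^{k+p}\le4(p-1)\int fY$.

Bernoulli's inequality gives $r^{(k+p)/p}\ge\frac kp(r-1)_+$. Hence
$$\int(z-Y)_+^p\le\Big(\frac pk\Big)^p4(p-1)\int fY,$$
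and $\varepsilon\to0$ yields (16). For the last assertion, apply (16) to $\bar a$ and $\bar a+\theta b$ in both orders, noting that $\delta\le2\theta/\alpha$. □

The next two lemmas allow $f$ to change sign.

**Lemma 4.4.** *Let $p\le3$ and $f\in L^\infty(\Omega)$. Then $|u|\le C\big|\log|y_0|\big|+\rho_{\theta,b}$ on $\Omega_0$, where $\|\rho_{\theta,b}\|_p\le C$.*

*Proof.* By (P2), $y_0$ and each $u$ are bounded. As $p\le3$, we have $|fy_0|\le Cw_0$. For $h\in W^{1,p}(\Omega)\cap L^\infty(\Omega)$, test (7) with $y_0h^2$ and apply Young's inequality. This gives
$$\sum_{i\ge1}\int|D_iy_0|^ph^2\le C_1E(h,h). \tag{17}$$
Take $h^2=\cosh(\kappa u)$ and put $X=\sum_{i\ge1}\int w_ih^2|D_iu|^2$. Note that $|D_ih|\le\kappa h|D_iu|$ for $i\ge1$. Testing (10) with $\sinh(\kappa u)$, and using (11), Young's inequality and (17), we get
$$\kappa X+\int w_0u\sinh(\kappa u)\le C_2\kappa\sum_{i\ge1}\int|D_iy_0|^ph^2\le C_1C_2\kappa\Big(\kappa^2X+\int w_0\cosh(\kappa u)\Big).$$
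Here $C_1,C_2$ are independent of $\kappa$. Choose $\kappa=(C_1C_2)^{-1/2}$, so that the terms with $X$ cancel.

Since $t\sinh(\kappa t)\ge2\kappa^{-1}\cosh(\kappa t)-C$ for all real $t$, the function $Z=|y_0|^{p-2}\exp(\kappa|u|)$ is bounded in $L^1(\Omega)$. The assertion follows with $\rho_{\theta,b}=\kappa^{-1}\log(1+Z)$. □

**Lemma 4.5.** *Let $f\in C(\overline\Omega)$ and $\operatorname{ess\,inf}(|y_0|+|\nabla y_0|+|f|)>0$. Then $\|v\|_1\le C\|v\|_H$ for all $v\in V$.*

*Proof.* By truncation of $|v|$, it suffices to treat bounded $v\ge0$. Call a function $W\ge0$ *small* if for each $\delta>0$ there is $C_\delta$ such that
$$\int Wv\le\delta\int v+C_\delta\|v\|_H\qquad\text{for all such }v.$$
Sums and multiples of small functions are small. If $W^s$ is small for some $s>0$, and either $s\ge1$ or $W$ is bounded, then $W\le\delta+C_\delta W^s$, so $W$ is small.

By the Cauchy–Schwarz inequality $|y_0|^{p-2}$ is small, and hence so is the bounded function $|y_0|$. Testing (7) with $y_0v$ and using (8) gives
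$$\sum_{i\ge1}\int|D_iy_0|^pv\le C\int|y_0|v+C\|v\|_H .$$
Thus $|\nabla y_0|^p$, $|\nabla y_0|^{p-1}$ and $|\nabla y_0|$ are small.

Given $\delta$, choose a polynomial $\zeta$ with $f^2\le f\zeta+\delta$ on $\Omega$. Testing (7) with $\zeta v$ gives
$$\int f\zeta v\le C_\zeta\Big(\|v\|_H+\int|\nabla y_0|^{p-1}v\Big).$$
Hence $f^2$ and $|f|$ are small. By the hypothesis, the constant $1$ is small. Now take $\delta=\frac12$. □

## 5. Optimality conditions

**Theorem 5.1.** *Let $p>2$, $f\in W^{-1,q}(\Omega)$, $y_d\in L^p(\Omega)$, and let $(\mathcal U_0,y_0)$ be an optimal pair for (1)–(3). Assume one of the following:*

* **(a)** *$\Omega$ is connected, $f\ne0$, and $f\ge0$ or $f\le0$;*
* **(b)** *$p\le4$ and $g$ has finite energy;*
* **(c)** *$|g|$ has finite energy;*
* **(d)** *$f\in C(\overline\Omega)$, $y_d\in L^\infty(\Omega)$ and $\operatorname{ess\,inf}(|y_0|+|\nabla y_0|+|f|)>0$;*
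* **(e)** *$p\le3$, $f\in L^\infty(\Omega)$, $y_d=0$ a.e. on $\{y_0=0\}$, and $g\log|y_0|\in L^1(\Omega_0)$.*

*Then the adjoint state $\psi$ exists, $m_i\in L^1(\Omega)$ for $1\le i\le N$, and*
$$\lim_{\theta\to+0}\frac{J(\bar a+\theta b)-J(\bar a)}\theta=\sum_{i=1}^N\int b_im_i\qquad\forall\,b\in L^\infty(\Omega;\mathbb R^N). \tag{18}$$
*The variational inequality (4) holds.*

*In cases (b)–(d), $\psi\in H$ and (5) holds for all $v\in V$. In case (a), $w_iD_i\psi\in L^1_{loc}(\Omega)$ for $0\le i\le N$, and (5) holds for all $v\in C_0^\infty(\Omega)$. In case (e), (5) is understood in the sense of Definition 3.3.*

*Proof.* Since $U_{ad}$ is convex, (18) implies (4). In proving (18) we may assume $|b_i|\le1$.

*Step 1: cases (b)–(d).* In case (d), $g$ is bounded by (P2), so Lemma 4.5 reduces (d) to (c). In case (c), testing with $|v|$ gives $\int|g||v|\le C\|v\|_H$. Hence $g$ has finite energy, and $\int|g||u|\le C$ by (12).

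In all three cases, therefore, $\psi=\psi_g\in H$, $m_i\in L^1(\Omega)$ by (8), and $R=o(\theta)$ by Lemma 4.2. By (13),
$$\int gu=-E(\psi,u)\to\ell_b(\psi)=\sum_i\int b_im_i .$$
Now (18) follows from (14).

*Step 2: formula (18) in cases (a) and (e).* In case (a) we may assume $f\ge0$, after changing the signs of $f$ and $y_d$. Then $y_0>0$ a.e. by (P3). In both cases the functions (9) converge to $g$ in $L^q(\Omega)$, so the adjoint state exists. Moreover,
$$\eta_n:=\sup_{\theta,b}\int|g-g_n||u|\to0 .$$
In case (a) this follows from Proposition 4.3. In case (e) it follows from Lemma 4.4 and dominated convergence.

Put $\psi_n=\psi_{g_n}$ and $m_i^n=F(D_iy_0)D_i\psi_n$. By (13), $\int g_nu\to\sum_i\int b_im_i^n$ as $\theta\to0$. Choosing $b_i=\operatorname{sign}(m_i^n-m_i^l)$, we obtain
$$\sum_i\|m_i^n-m_i^l\|_1\le\eta_n+\eta_l .$$
Hence $m_i^n\to m_i$ in $L^1(\Omega)$, and $\int gu\to\sum_i\int b_im_i$ for every $b$. For a fixed large $n$ we also have $\int|g||u|\le\eta_n+C_n\|u\|_H\le C$. Lemma 4.2 and (14) now give (18).

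*Step 3: the adjoint equation in case (a).* We use the classical ground state substitution. It is available because $E(y_0,\cdot)=(p-1)f\ge0$.

Let $\Phi\in C^1(\mathbb R)$ be odd, with $\Phi'$ compactly supported and $0\le\Phi'(t)\le(1+|t|)^{-1}$. For $v\in V$ put $Y=y_0+\varepsilon$ and $\rho=v/Y$. The functions $Y\Phi(\rho)$ and $v\Phi(\rho)\ge0$ belong to $V$. For $i\ge1$,
$$D_iv\,D_i\big(Y\Phi(\rho)\big)-D_iy_0\,D_i\big(v\Phi(\rho)\big)=\Phi'(\rho)|D_iv-\rho D_iy_0|^2 .$$
For $i=0$ the left-hand side equals $\varepsilon v\Phi(\rho)\ge0$. As $E(y_0,v\Phi(\rho))\ge0$, it follows that
$$\sum_{i\ge1}\int w_i\Phi'(\rho)|D_iv-\rho D_iy_0|^2\le E\big(v,Y\Phi(\rho)\big)=E\big(v-\psi_n,Y\Phi(\rho)\big)-\int g_nY\Phi(\rho).$$

Let $v\to\psi_n$ in $H$, with all components converging almost everywhere. The functions $Y\Phi(\rho)$ stay bounded in $H$, so the first term on the right tends to zero. Next let $\varepsilon\to0$, and finally let $\Phi'$ increase to $(1+|t|)^{-1}$. With $\rho_n=\psi_n/y_0$, Fatou's lemma gives
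$$\sum_{i\ge1}\int\frac{w_i|D_i\psi_n-\rho_nD_iy_0|^2}{1+|\rho_n|}\le\int|g|\,y_0\log(1+|\rho_n|)\le\frac1\kappa\int|g|\,y_0^{1-\kappa(p-1)}\big(y_0^{p-2}|\psi_n|\big)^\kappa$$
for $0<\kappa<1/(p-1)$. By the Sobolev embedding, $y_0\in L^s(\Omega)$ for some $s>p$. If $\kappa\le\frac1p-\frac1s$, Hölder's inequality and Lemma 3.2 bound the last integral independently of $n$.

Let $K\subset\Omega$ be compact. By (P3) and Lemma 3.2, $\rho_n$ converges in $L^1(K)$. Split a measurable set $S\subset K$ into the parts where $|D_iy_0|\ge1$ and where $|D_iy_0|<1$. This yields, for $i\ge1$,
$$\int_Sw_i|D_i\psi_n|\le C\int_S|m_i^n|+C\Big(\int_S(1+|\rho_n|)\Big)^{1/2}+C\int_S|\rho_n| .$$
So $w_iD_i\psi_n$ is equi-integrable on $K$. It converges in measure, hence in $L^1(K)$ by Vitali's theorem. Also $w_0\psi_n\to w_0\psi$ in $L^1(\Omega)$. For $v\in C_0^\infty(\Omega)$ we can now pass to the limit in $E(\psi_n,v)=-\int g_nv$, which gives (5). □

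**Remark 5.2.** (i) In [8, (30), (37)] the derivative of the cost is printed without the sign of $y_0-y_d$; equation (5) is the corrected form. As stated in [8], the $\mathcal H$-property at the single value $\theta=0$ already provides $\tilde\psi\in V$ with $E(\tilde\psi,v)=-\int|g|v$. Thus it implies (c). If the sign is restored in that hypothesis, it implies that $g$ has finite energy. This case is covered by (b) for $p\le4$, and by (c) if $y_0-y_d$ has one sign. Whenever (5) has a solution in $V$, that solution represents our adjoint state.

(ii) If (5) has any distributional solution with $\sum_i\int w_i|D_i\psi|^2<\infty$, then $g$ has finite energy. For $p\le4$, condition (b) is therefore the weakest possible hypothesis for an optimality system in the weighted energy space, whatever the method of proof.

(iii) Case (a) goes beyond that space. For example, take $\bar a_i=1$ and $y_0=1-|x|^2$ in the unit ball, so that $f>0$. Then every function of finite energy lies in $H^{-1}(\Omega)$. But $g$ ranges over all of $L^q(\Omega)$ as $y_d$ varies, and $L^q\not\subset H^{-1}$ if $N\ge3$ and $p>2N/(N-2)$.

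If the divergence constraint is inactive, the mere existence of the adjoint state is enough. The idea is to switch the variation off wherever it would produce a large response.

**Theorem 5.3.** *Let $p>2$, $f\in W^{-1,q}(\Omega)$ and $y_d\in L^p(\Omega)$. Let $(\mathcal U_0,y_0)$ be an optimal pair whose adjoint state exists; for instance, let $y_d=0$ a.e. on $\{y_0=0\}$. Fix $i\in\{1,\dots,N\}$. Assume that $Q_i\subset L^q(\Omega)$ and that $D_i\bar a_i$ is an interior point of $Q_i$ in $L^q(\Omega)$, or else that the constraint $D_ia_i\in Q_i$ is omitted from $U_{ad}$. Then, for every $\operatorname{diag}a\in U_{ad}$,*
$$(a_i-\bar a_i)\,m_i\ge0\quad\text{a.e. in }\Omega .$$

*Proof.* Put $d=(a_i-\bar a_i)/\beta$, and suppose that $dm_i<0$ on a set of positive measure. Let $h_n\to g$ be as in Definition 3.3, and put $m_i^n=F(D_iy_0)D_i\psi_{h_n}$. After passing to a subsequence, Egorov's theorem provides $\eta>0$ and a set $S$ with $|S|>0$ such that
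$$dm_i^n\le-\eta\quad\text{and}\quad|y_0|\ge\eta\qquad\text{on }S,\text{ for all }n .$$
By (12), $\int_Su^2\le C$. So there is $K$ with $|S\cap\{|u|\le K\}|\ge|S|/2$ for all $\theta$ and $b$. Fix first $n$, and then $\zeta\in C_0^\infty(\Omega;[0,1])$, such that
$$2K\|g-h_n\|_1\le\frac{\eta|S|}8,\qquad\int|\zeta-\chi_S||m_i^n|\le\frac{\eta|S|}8 .$$

Let $\Gamma\in C^1(\mathbb R;[0,1])$ equal $1$ on $[-K,K]$ and vanish outside $(-2K,2K)$. For $v\in L^p(\Omega)$ define $b(v)$ by $b_i(v)=\zeta d\,\Gamma(v)$ and $b_j(v)=0$ for $j\ne i$. For fixed $\theta$, the map $v\mapsto u_{\theta,b(v)}$ is continuous on $L^p(\Omega)$ by (P1), and its range is bounded in $V$. By Schauder's theorem it has a fixed point $u$. Put $b=b(u)$.

Test (10) with $v=(u-2K)_+$. Then $\ell_b(v)=0$, while all terms of $\tilde E(u,v)$ are nonnegative. Since $\tilde w_0>0$ wherever $u\ne0$, we get $u\le2K$. Likewise $u\ge-2K$. Hence $R=O(\theta^2)$ by (15).

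The coefficient $\bar a_i+\theta b_i$ lies between $\bar a_i$ and $a_i$. If the constraint on $D_ia_i$ is present, then $D_id\in L^q(\Omega)$, and by (12)
$$D_i(\theta b_i)=\theta\,\Gamma(u)D_i(\zeta d)+\zeta d\,\Gamma'(u)D_i(y-y_0)\to0\quad\text{in }L^q(\Omega).$$
Thus $\bar a+\theta b$ is admissible for small $\theta$. Optimality and (13), which is uniform in $b$, give
$$0\le\int gu+O(\theta)\le\frac{\eta|S|}8+\int\zeta d\,\Gamma(u)\,m_i^n+o(1)\le\frac{\eta|S|}4-\frac{\eta|S|}2+o(1).$$
This is a contradiction. □

We next show that the restriction $p\le4$ in Theorem 5.1(b) cannot be relaxed.

**Proposition 5.4.** *Let $p>4$ and $\Omega=(0,1)^2$. There are $f\in W^{-1,q}(\Omega)$, $y_d\in L^\infty(\Omega)$, a set $U_{ad}$ as in Section 3, and an optimal pair $(\mathcal U_0,y_0)$ with the following properties. The functions $y_0$, $D_1y_0$, $D_2y_0$ are nonzero almost everywhere, equation (5) has a Lipschitz solution $\psi\in V$, and (4) is false.*

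*Proof.* The example consists of pairs of squares joined by thin channels, in which the state is steep but small.

*Step 1: the data.* Let $G=(\frac14,\frac34)^2$, $\alpha=\frac12$ and $\beta=2$. Put $\bar a_1=\bar a_2=1$ on $G$ and $\bar a_1=\bar a_2=\frac12$ elsewhere. For $k\ge k_0$, with $k_0$ large, put
$$r=k^{-2},\qquad\Lambda=2^k,\qquad\varepsilon=\Lambda^{-4/(p-2)} .$$
Place disjoint squares $P_k$ of side $5r$ in a row inside $G$. In translated coordinates, $P_k=(-2r,3r)^2$ contains
$$B_k^-=(-r,0)\times(0,r),\qquad B_k^+=(r,2r)\times(0,r),\qquad T_k=(0,r)\times(0,r\Lambda^{-p}).$$
Let $s=\Lambda$ on $T_k$, $s=1$ on $B_k^\pm$, $s=\varepsilon$ on the rest of $P_k$, and $s=1$ outside $\bigcup_kP_k$.

By Vitali's covering theorem, each of these regions is, up to a null set, a disjoint union of arbitrarily small diamonds $\{|x-x^0|_1<\varrho\}$, where $|\cdot|_1$ is the $\ell^1$-norm. On each diamond put $y_0=s(\varrho-|x-x^0|_1)$. Take the diamonds so small that $y_0\le\varepsilon$ on $P_k$. Since $\int_{T_k}s^p=r^2$ is summable, $y_0\in V$. Moreover, $y_0$ is bounded, $y_0>0$ a.e., and $|D_1y_0|=|D_2y_0|=s$ a.e. Define $f$ by (7) with $a=\bar a$, $y=y_0$.

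Fix $0\ne\psi_*\in C_0^\infty((0,1)^2)$. Let $\psi$ be a translate of $r^2\psi_*(x/r)$ on each $B_k^\pm$, and zero elsewhere. Put
$$g=(p-1)(\Delta\psi-y_0^{p-2}\psi),\qquad e=F^{-1}(g/p),\qquad y_d=y_0-e .$$
Then $\psi$ solves (5), and $e$ is bounded. For large $k$ we have $|e|\ge c$ on a fixed fraction of each $B_k^\pm$.

Finally, let $b_2=0$. Let $b_1=\operatorname{sign}D_1y_0$ on the channels $T_k$, and $b_1=-\operatorname{sign}m_1$ elsewhere, with $\operatorname{sign}0=0$. Since $m_1$ vanishes outside the squares $B_k^\pm$,
$$\int b_1m_1=-\|m_1\|_1<0. \tag{19}$$

*Step 2: $R/\theta\to\infty$ as $\theta\to0$.* As $p>4$, we can fix $\gamma$ with $p/(p-2)<\gamma<2$. Given a small $\theta$, choose $k$ with $(2\Lambda)^{-\gamma}<\theta\le\Lambda^{-\gamma}$.

Test (10) with $v=\zeta\min\{(x_1)_+,r\}$. Here $\zeta\in C_0^\infty(P_k;[0,1])$ equals $1$ on $(-r,2r)\times(0,r)$ and satisfies $|\nabla\zeta|\le C/r$. Then $|D_iv|\le C$, $\nabla v=(1,0)$ on $T_k$, $\nabla v=0$ on $B_k^\pm$, and $\ell_b(v)=r^2/\Lambda$.

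Apart from the term $i=1$ on $T_k$, we have $|D_iy_0|\le\varepsilon$ wherever $D_iv\ne0$. The Cauchy–Schwarz inequality, (11) and (12) therefore give
$$\Big|\int_{T_k}\tilde w_1D_1u+\frac{r^2}\Lambda\Big|\le C\big(\varepsilon^{p-2}+\|y-y_0\|_V^{p-2}\big)^{1/2}\le C\big(\Lambda^{-2}+\theta^{(p-2)/p}\big).$$
On $T_k$ we have $w_1=(p-1)\Lambda^{p-2}$ and
$$|\tilde w_1-w_1|\le\theta w_1+C(\Lambda+\theta|D_1u|)^{p-3}\theta|D_1u|\le\theta w_1+C\theta\Lambda^{-1}\tilde w_1|D_1u| .$$
Since $\int_{T_k}w_1\le C\Lambda^{-2}$, estimate (12) gives $\int_{T_k}|\tilde w_1-w_1||D_1u|\le C\theta/\Lambda$. By the choice of $\gamma$, all these errors are $o(r^2/\Lambda)$.

Let $u^-$ and $u^+$ be the means of $u$ over the left and right ends of $T_k$. Then
$$(p-1)r\Lambda^{-2}(u^+-u^-)=\int_{T_k}w_1D_1u=-(1+o(1))\frac{r^2}\Lambda ,$$
so $|u^+-u^-|\ge cr\Lambda$.

By (12), $\int_{B_k^\pm}|\nabla u|^2\le C$. Each end of $T_k$ is a side of a corner subsquare of $B_k^\pm$. This subsquare is linked to $B_k^\pm$ by a chain of at most $Ck$ nested squares with side ratios at most $2$. The scale invariant trace and Poincaré inequalities in the plane show that $u^\pm$ differs from the mean of $u$ over $B_k^\pm$ by at most $Ck$.

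Hence on one of the two squares, say $B$, the mean $u_B$ satisfies $|u_B|\ge cr\Lambda$. Also $\int_B|u-u_B|^2\le Cr^2$. For small $\theta$, (15) now gives
$$R\ge c\theta^2\int_B|e|^{p-2}u^2\ge c\theta^2r^4\Lambda^2\ge c\,\theta\,k^{-8}2^{(2-\gamma)k},$$
which proves the claim.

*Step 3: the admissible set.* The quantity $\int gu=-E(\psi,u)$ is bounded. By (14) and Step 2, there is $\theta_0\in(0,\frac18]$ such that $J(\bar a+\theta b)>J(\bar a)$ for $0<\theta\le\theta_0$. Take $\xi_1=0$, $\xi_2=2$ on $G$, $\xi_2=\frac12$ elsewhere, and
$$Q_1=\{D_1(\bar a_1+\theta b_1):0\le\theta\le\theta_0\},\qquad Q_2=\{D_2\bar a_2\}.$$
An admissible $a_i$ equals $\frac12$ outside $G$, so it is determined by $D_ia_i$. Therefore $U_{ad}=\{\operatorname{diag}(\bar a+\theta b):0\le\theta\le\theta_0\}$. The control $\bar a$ is its unique minimizer, and (19) contradicts (4). □

The last example shows that the adjoint state cannot be sought in $V$, even for positive $f$.

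**Example 5.5.** Let $p>2$, $\Omega=(-1,1)$, $\alpha=\xi_1=\frac12$, $\beta=\xi_2=1$ and $Q_1=\{0\}$. The admissible controls are the constants $a\in[\frac12,1]$. Put
$$y_0=1-|x|^{1+\frac1{2(p-2)}},\qquad f=-(F(y_0'))'+y_0^{p-1}>0,\qquad y_d=y_0-x_+(1-x)\in V .$$
Since $y_0$ is concave, it is a subsolution for every $a\le1$. Hence $y(a)\ge y_0\ge y_d$, and $\bar a=1$ is optimal. Theorem 5.1(a) applies.

Suppose that $\psi\in V$ solves (5). Here $w_1=c|x|^{1/2}$, and $\tau=w_1\psi'$ is of class $C^1$ with $\tau'=w_0\psi+g$. The condition $\psi'\in L^p$ forces $\tau(0)=0$. On $(-1,0)$ we have $g=0$, so integration by parts gives $\int_{-1}^0(w_1\psi'^2+w_0\psi^2)=0$. Thus $\psi(0)=0$, and for $x>0$
$$\tau(x)=\int_0^x(w_0\psi+g),\qquad\psi(x)=\int_0^x\frac\tau{w_1}.$$
This Volterra system has nonnegative integrable coefficients, and $g>0$ on $(0,1)$. Picard iteration gives $\psi(1)>0$, a contradiction.

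So (5) has no solution in $V$. Since $g\ge0$, the $\mathcal H$-property fails, with or without the sign correction of Remark 5.2.

**Remark 5.6.** Some assumption in Theorem 5.1 is needed for every $p>2$: if $f=0$ and $y_d\ne0$, then $y_0=0$ and (5) has no solution. We do not claim that (a)–(e) exhaust the cases in which (4) holds.
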